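\documentclass{article}

\title{Approximation Thresholds for Alternative Subgroup Descriptions, with a Phase Transition at Dissimilarity~$1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\NP}{\mathcal{NP}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\maketitle

\begin{abstract}
An alternative subgroup description should cover nearly the same data objects as a given description with $k$~features, while deselecting $\tau$~features of every earlier description.
Bach introduced this problem, proved it $\NP$-hard for $\tau = k$, and left its approximability open.
We determine the best polynomial-time approximation ratio for his objective, normalized Hamming similarity.
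We assume that $\mathcal{P} \neq \NP$, that $\rho = \tau / k$ is fixed, that alternatives use at most $k$~features, and that the dataset has one further feature per alternative.
For the first alternative, the ratio is $1 / (1 + \rho)$.
It rises to $1 / (1 + \rho e^{-\rho})$ if a perfect alternative exists.
As the fixed number of alternatives grows, the ratio without this promise tends to $2 / (3 - \sqrt{1 - 4 \rho})$ for $\rho \leq 1/4$ and to~$1/2$ for $\rho > 1/4$.
Thus, it jumps from~$2/3$ to the trivial value.
Without the promise, our guarantees come from deleting features of the given description or returning empty subgroups, and beating them is hard even if nearly perfect alternatives exist.
Under the Parameterized Inapproximability Hypothesis, the same limits apply to fixed-parameter algorithms in~$k$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\paragraph{Motivation}

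A subgroup description characterizes a part of a dataset by intervals on a few features.
Different features may characterize almost the same part, and users may want to see several such explanations.
To this end, Bach~\cite{bach2024} introduced \emph{alternative subgroup descriptions}.
In his experiments, a heuristic found alternatives about as good as those of a solver, but no guarantee supports this observation.
The problem is unusual in that its input contains a perfect solution, which the output has to avoid.
It is not evident how much this forbidden solution helps.

\paragraph{Problem statement}

We are given an original description with $k$~features and seek $a$~alternatives with at most $k$~features each.
Every alternative has to deselect $\tau$~features of each earlier description, or all of them if there are fewer.
Its \emph{similarity} is the fraction of data objects on which it agrees with the original.
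We ask which similarity efficient algorithms can guarantee, as a function of the relative dissimilarity $\rho = \tau / k$.

\paragraph{Related work}

Bach~\cite{bach2024} shows that finding one alternative is in~$\mathcal{XP}$ for the parameter~$k$ and is $\NP$-hard if no original feature may be reused.
His list of future work includes overlapping feature sets, imperfect alternatives, alternatives without a cardinality constraint, tighter parameterized results, and approximation guarantees.
For $\rho = 1$, the original description is of no use, and the problem is essentially maximum agreement for monomials~\cite{feldman2006} or, if a perfect alternative exists, maximum coverage~\cite{feige1998}.
The thresholds of these two problems are known.
We know of no earlier approximation threshold for any $\rho < 1$.

\paragraph{Contributions}

We make three contributions, which address each of these open points.

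First, we determine the threshold for one alternative, with and without the promise that a perfect alternative exists.
We also show that Jaccard similarity as the objective admits no constant ratio unless $\mathcal{P} = \NP$.

Second, as our main result, we show that approximating multiple alternatives amounts to a coding problem on the $k$~original features.
For every fixed~$a$ and all but finitely many~$\rho$, the threshold for the mean similarity is the value of an explicit finite optimization problem.
We compute the limit for large~$a$ at every rational~$\rho$, for both the mean and the worst alternative.
This limit is discontinuous at $\rho = 1/4$.

Third, we bound the sequential search of~\cite{bach2024}, which optimizes one alternative at a time.
Even with an exact solver, it can fall to similarity near~$1/2$ where our algorithm guarantees much more.
Further, for $\rho < 1$, extending an arbitrary given sequence of alternatives is $\mathrm{W}[1]$-hard to approximate beyond~$1/2$.

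\begin{table}[t]
	\centering
	\caption{
		Approximation thresholds for normalized Hamming similarity, for fixed $\rho = \tau / k$ and unbounded~$k$.
	}
	\small
	\begin{tabular}{llrrrr}
		\toprule
		& & \multicolumn{4}{c}{Value at $\rho =$} \\
		\cmidrule(lr){3-6}
		Task & Threshold & $1/10$ & $1/4$ & $1/3$ & $1$ \\
		\midrule
		One alternative & $1 / (1 + \rho)$ & .909 & .800 & .750 & .500 \\
		\dots if a perfect one exists & $1 / (1 + \rho e^{-\rho})$ & .917 & .837 & .807 & .731 \\
		$a \to \infty$, $\rho \leq 1/4$ & $2 / (3 - \sqrt{1 - 4 \rho})$ & .899 & .667 & -- & -- \\
		$a \to \infty$, $\rho > 1/4$ & $1/2$ & -- & -- & .500 & .500 \\
		\bottomrule
	\end{tabular}
	\label{tab:thresholds}
\end{table}

\paragraph{Results}

Table~\ref{tab:thresholds} lists the closed-form thresholds.
Beating any of them by a constant is $\NP$-hard, even on binary data that admit nearly perfect alternatives.
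Under the Parameterized Inapproximability Hypothesis, time $f(k) \cdot (mn)^{O(1)}$ on an $m \times n$ dataset does not help either.

\paragraph{Outline}

Section~\ref{sec:fundamentals} fixes the notation.
Section~\ref{sec:baselines} gives the algorithms, and Section~\ref{sec:thresholds} gives the matching lower bounds.
Section~\ref{sec:related-work} discusses earlier work, and Section~\ref{sec:conclusion} closes with open questions.
Longer proofs are in Appendix~\ref{sec:appendix}.

\section{Fundamentals}
\label{sec:fundamentals}

In this section, we restate the problem of~\cite{bach2024} (cf.~Section~\ref{sec:fundamentals:problem}) and define our notions of approximation and hardness (cf.~Section~\ref{sec:fundamentals:hardness}).
We write $[n] = \{1, \dots, n\}$.

\subsection{Alternative Subgroup Descriptions}
\label{sec:fundamentals:problem}

\paragraph{Descriptions}

A dataset $X \in \mathbb{Q}^{m \times n}$ has $m$~data objects and $n$~features.
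A \emph{description} assigns a closed, possibly unbounded interval to each feature.
It \emph{covers} the objects whose values lie in all intervals.
It \emph{selects} the features whose interval excludes at least one object.

The input contains an \emph{original} description, which selects a set~$S_0$ of exactly $k \geq 1$ features, and an integer $\tau \in [k]$.
We call the objects covered by the original \emph{members} and all others \emph{non-members}.
The fraction of members is~$p$, and we assume $p > 0$.
The next definition combines the feature-cardinality constraint and the deselection dissimilarity of~\cite{bach2024}.
\begin{definition}[Valid sequence]
	A sequence of $a$~descriptions with selected feature sets $S_1, \dots, S_a$ is \emph{valid} if $|S_l| \leq k$ for all~$l$ and
	\begin{equation}
		|S_l \setminus S_{l'}| \geq \min(\tau, |S_l|) \qquad \text{for all } 0 \leq l < l' \leq a.
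		\label{eq:valid}
	\end{equation}
\end{definition}
In particular, a feature set of size at most~$\tau$ must be disjoint from all later ones.

\paragraph{Similarity}

Suppose a description covers a fraction~$\alpha$ of the members and a fraction~$\beta$ of the non-members.
Its normalized Hamming similarity and its Jaccard similarity to the original are
\begin{equation}
	\mathrm{sim} = p \alpha + (1 - p)(1 - \beta)
	\qquad \text{and} \qquad
	\mathrm{sim}_{\mathrm{Jacc}} = \frac{p \alpha}{p + (1 - p) \beta}.
	\label{eq:similarity}
\end{equation}
The former is the objective in~\cite{bach2024}, and \emph{similarity} refers to it by default.
An alternative is \emph{perfect} if its similarity is~1.

\paragraph{Empty subgroups}

Throughout, we assume $n \geq k + a$.
Each position in the sequence then has a private feature outside~$S_0$.
An interval above all values of that feature describes an \emph{empty subgroup}, which has similarity $1 - p$.
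The sequence of these empty subgroups is valid.
So is the sequence that selects no features at all and has similarity~$p$.
Hence, similarity~$1/2$ is trivial.

\subsection{Approximation and Hardness}
\label{sec:fundamentals:hardness}

We treat~$a$ and the rational number $\rho = \tau / k \in (0, 1]$ as constants, while $k$ is part of the input.
A problem has \emph{threshold}~$\theta$ if, for every $\eps > 0$, ratio $\theta - \eps$ is achievable in polynomial time and ratio $\theta + \eps$ is $\NP$-hard.
Our algorithms guarantee absolute similarities, which are also ratios since the optimum is at most~1.
Some guarantees need $k$ to exceed a constant.
This does not affect thresholds, as exhaustive search takes time $(mn)^{O(ka)}$.

The \emph{Parameterized Inapproximability Hypothesis} (PIH)~\cite{lokshtanov2020} concerns constraint systems with two variables per constraint, parameterized by the number of variables.
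It asserts that, for some $\delta > 0$, no fixed-parameter algorithm distinguishes satisfiable systems from those in which every assignment violates a fraction~$\delta$ of the constraints.
\begin{definition}[Gap hardness]
	Consider the task of distinguishing the following two cases on binary datasets:
	\begin{itemize}[noitemsep]
		\item Some valid sequence of length~$a$ has all similarities at least~$c$.
		\item Every valid sequence of length~$a$ has mean similarity at most~$s$.
	\end{itemize}
	Finding $a$~alternatives is \emph{$(c, s)$-hard} if this task is $\NP$-hard and, assuming PIH, not solvable in time $f(k) \cdot (mn)^{O(1)}$ for any computable~$f$.
	\label{def:hard}
\end{definition}

\section{Baselines}
\label{sec:baselines}

In this section, we present three deterministic methods.
\emph{Deletion} (cf.~Section~\ref{sec:baselines:deletion}) and \emph{Coded Deletion} (cf.~Section~\ref{sec:baselines:coded}) shorten the original description.
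\emph{Tilted Rounding} (cf.~Section~\ref{sec:baselines:tilted}) also brings in new features.

\subsection{Deletion}
\label{sec:baselines:deletion}

A description has \emph{loss} at most~$\lambda$ if $\alpha = 1$ and $\beta \leq \lambda$.
Its similarity is then at least $1 - (1 - p) \lambda$.
Distinguishing whether $1 - p \geq 1 / (1 + \lambda)$, we get
\begin{equation}
	\max \big( 1 - p,~ 1 - (1 - p) \lambda \big) \geq \frac{1}{1 + \lambda}.
	\label{eq:loss}
\end{equation}
So if a valid sequence has all losses at most~$\lambda$, then either this sequence or the sequence of empty subgroups has all similarities at least $1 / (1 + \lambda)$.

Assign each non-member to one original feature that excludes it.
The \emph{weight}~$w(D)$ of $D \subseteq S_0$ is the fraction of non-members assigned to~$D$.
\emph{Deleting}~$D$ means removing the bounds of these features from the original description.
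The result selects $S_0 \setminus D$ and has loss at most~$w(D)$.
The $\tau$~lightest features have total weight at most~$\rho$, so Equation~\ref{eq:loss} yields:
\begin{proposition}[Guarantee for one alternative]
	Deleting the $\tau$~lightest features or returning an empty subgroup gives a valid alternative with similarity at least $1 / (1 + \rho)$.
	\label{prop:deletion}
\end{proposition}

\subsection{Coded Deletion}
\label{sec:baselines:coded}

For multiple alternatives, the deleted sets also have to differ from each other.
Two random sets of density~$x$ have a set difference of density about $x (1 - x)$, which never exceeds~$1/4$.
This motivates the following definition:
\begin{equation}
	J(\rho) =
	\begin{cases}
		\frac{1 - \sqrt{1 - 4 \rho}}{2} & \text{if } \rho \leq 1/4, \\
		1 & \text{if } \rho > 1/4,
	\end{cases}
	\qquad
	\theta_\infty(\rho) = \frac{1}{1 + J(\rho)}.
	\label{eq:johnson}
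\end{equation}
For $\rho \leq 1/4$, the number $J(\rho)$ is the smaller root of $x (1 - x) = \rho$.

\paragraph{Long sequences}

Let $\rho \leq 1/4$, let $q$ be an odd prime, and put $r = \lceil J(\rho) q \rceil$ and $Q = q (q - 1)$.
Sort~$S_0$ by non-increasing weight and cut it into consecutive groups $G_0, G_1, \dots, G_g$, where $Q \leq |G_0| < 2Q$ and all other groups have size~$Q$.
Identify each of $G_1, \dots, G_g$ with the pairs $(y, z) \in \mathbb{Z}_q^2$ that have $y \neq 0$.
For $l \in [q]$, let $D_l$ consist of the features $(y, z)$ with $(yl + z \bmod q) < r$ in all these groups.
Alternative~$l$ deletes~$D_l$ (cf.~Appendix~\ref{sec:proofs:coded} for the analysis).
\begin{proposition}[Guarantee for long sequences]
	Let $\rho \leq 1/4$, let $q \geq a$ be an odd prime, and let $k \geq 2 q^3$.
	A valid sequence of $a$~alternatives, each with similarity at least $\theta_\infty(\rho) - 1/q$, can be found in polynomial time.
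	\label{prop:coded}
\end{proposition}
Here, $a$ need not be constant.
The construction supports $\Omega(k^{1/3})$ alternatives with similarity $\theta_\infty(\rho) - O(k^{-1/3})$.

\paragraph{Sequences of a given length}

For a specific~$a$, one can optimize over all deletion schemes.
We describe these schemes independently of~$k$:
\begin{definition}[Deletion scheme]
	For a real $\rho > 0$, an \emph{$(a, \rho)$-scheme} is a sequence of events $D_0 = \emptyset, D_1, \dots, D_a$ in a probability space such that
	\begin{equation}
		\Pr[D_{l'} \setminus D_l] \geq \min \big( \rho,~ 1 - \Pr[D_l] \big) \qquad \text{for all } 0 \leq l < l' \leq a.
		\label{eq:scheme}
	\end{equation}
	Maximizing over all $(a, \rho)$-schemes, we set
	\begin{equation}
		\theta_a(\rho) = \min_{p \in [0, 1]}~ \max_{D_1, \dots, D_a}~ \frac{1}{a} \sum_{l=1}^{a} \max \big( 1 - p,~ 1 - (1 - p) \Pr[D_l] \big).
		\label{eq:theta-a}
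	\end{equation}
\end{definition}
Only the probabilities of the $2^a$~atoms generated by the events matter, and they range over a nonempty compact set.
By the Tarski--Seidenberg theorem, $\theta_a$ is a semialgebraic function of~$\rho$ and therefore has finitely many discontinuities.
For example, disjoint events show $\theta_a(\rho) = 1 / (1 + \rho)$ for $a \leq 1 / \rho$.
Schemes can be turned into alternatives (cf.~Appendix~\ref{sec:proofs:scheme}):
\begin{proposition}[Guarantee for a fixed number of alternatives]
	Fix~$a$, $\eps > 0$, and $\rho' > \rho$.
	If $k \geq 2^a / \min(\rho' - \rho, \eps)$, a valid sequence with mean similarity at least $\theta_a(\rho') - \eps$ can be found in polynomial time.
	It consists of deletions and empty subgroups.
	\label{prop:scheme}
\end{proposition}

\subsection{Tilted Rounding}
\label{sec:baselines:tilted}

Now let $a = 1$ and suppose that a perfect valid alternative exists.
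For each feature~$j$, take the smallest interval that contains the values of all members, like the baseline \emph{MORS} of~\cite{bach2024}.
Let $C_j$ be the set of non-members outside this interval.
We first find $x \in [0, 1]^n$ with
\begin{equation}
	\sum_{j \in S_0} x_j \leq k - \tau, \qquad
	\sum_{j=1}^{n} x_j \leq k, \qquad
	\sum_{j :\, i \in C_j} x_j \geq 1 \quad \text{for all non-members } i.
	\label{eq:lp}
\end{equation}
The standard analysis of rounding~$x$ gives loss~$1/e$.
To do better, we use that the original features form a second cover, and shift~$x$ towards it.
Put
\[
	c = \rho e^{-\rho}, \qquad d = 1 - \frac{1}{k} \sum_{j \in S_0} x_j \in [\rho, 1], \qquad s = \frac{\rho}{d},
\]
and define
\begin{equation}
	y_j = 1 - c \cdot e^{s (1 - x_j)} \quad \text{for } j \in S_0,
	\qquad
	y_j = s \cdot x_j \quad \text{for } j \notin S_0.
	\label{eq:tilt}
\end{equation}
Finally, we apply pipage rounding~\cite{ageev2004} to~$y$, separately inside and outside~$S_0$ (cf.~Appendix~\ref{sec:proofs:tilted}).
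\begin{proposition}[Guarantee if a perfect alternative exists]
	Fix $\eps > 0$.
	If a perfect valid first alternative exists, a valid alternative with similarity at least $1 / (1 + \rho e^{-\rho}) - \eps$ can be found in polynomial time.
	\label{prop:tilted}
\end{proposition}

\section{Approximation Thresholds}
\label{sec:thresholds}

In this section, we show that the baselines are optimal for one alternative (cf.~Section~\ref{sec:thresholds:one}) and for multiple alternatives (cf.~Section~\ref{sec:thresholds:many}).
Afterwards, we turn to sequential search (cf.~Section~\ref{sec:thresholds:sequential}).
In all statements, $\eps > 0$ is an arbitrarily small constant.

\subsection{One Alternative}
\label{sec:thresholds:one}

In our hard datasets, every non-member violates exactly one original condition.
The remaining features may hide a nearly perfect description.
However, an efficient algorithm cannot tell this case from one in which these features exclude members about as often as non-members (cf.~Appendices~\ref{sec:appendix:datasets} and~\ref{sec:proofs:one}).
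\begin{proposition}[Threshold for one alternative]
	Fix a rational $\rho \in (0, 1]$.
	\begin{enumerate}[noitemsep, label=(\alph*)]
		\item Finding one alternative is $(1 - \eps,~ 1 / (1 + \rho) + \eps)$-hard. Hence, its threshold is $1 / (1 + \rho)$.
		\item If the alternative may select any number of features, the same gap is $\NP$-hard for every fixed pair $k, \tau$ with $\tau / k = \rho$.
		\item For Jaccard similarity, finding one alternative is $(1 - \eps,~ \eps)$-hard.
	\end{enumerate}
	\label{prop:one}
\end{proposition}
The next result is the tight quantitative form of the hardness of perfect alternatives in~\cite{bach2024}, for every amount of overlap (cf.~Appendix~\ref{sec:proofs:perfect}):
\begin{proposition}[Threshold if a perfect alternative exists]
	Fix a rational $\rho \in (0, 1]$.
	Finding one alternative is $(1,~ 1 / (1 + \rho e^{-\rho}) + \eps)$-hard.
	Hence, the threshold on instances with a perfect valid alternative is $1 / (1 + \rho e^{-\rho})$.
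	\label{prop:perfect}
\end{proposition}

\subsection{Multiple Alternatives}
\label{sec:thresholds:many}

With multiple alternatives, even uninformative features can be useful.
An algorithm could delete the same $\tau$~original features every time and pad each alternative with $\tau$~fresh features that exclude few objects.
Such a sequence is valid without any coding.
Our datasets prevent this:
A description with many new features covers almost no members.
Consequently, the original features must supply nearly all of the dissimilarity, and they form a deletion scheme (cf.~Appendix~\ref{sec:proofs:fixed}).
\begin{proposition}[Threshold for a fixed number of alternatives]
	Fix~$a$, a rational $\rho \in (0, 1]$, and $\rho'' \in (0, \rho)$.
	Finding $a$~alternatives is $(1 - \eps,~ \theta_a(\rho'') + \eps)$-hard.
	Hence, the threshold for the mean similarity is~$\theta_a(\rho)$, unless $\rho$ is one of the finitely many discontinuities of~$\theta_a$.
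	\label{prop:fixed}
\end{proposition}
For large~$a$, the answer has a closed form and no exceptions (cf.~Appendix~\ref{sec:proofs:transition}):
\begin{proposition}[Phase transition]
	Fix a rational $\rho \in (0, 1]$.
	\begin{enumerate}[noitemsep, label=(\alph*)]
		\item For every fixed~$a$, both the mean and the minimum similarity can be approximated within $\theta_\infty(\rho) - \eps$ in polynomial time.
		\item There is $a_0 = a_0(\rho, \eps)$ such that finding $a$~alternatives is $(1 - \eps,~ \theta_\infty(\rho) + \eps)$-hard for every fixed $a \geq a_0$.
	\end{enumerate}
	\label{prop:transition}
\end{proposition}
Thus, at $\rho = 1/4$, ratio $2/3 - \eps$ is achievable for any fixed number of alternatives.
At every larger~$\rho$, ratio $1/2 + \eps$ is $\NP$-hard once sufficiently many alternatives are requested.

\subsection{Sequential Search}
\label{sec:thresholds:sequential}

\emph{Exact sequential search}~\cite{bach2024} repeatedly appends a most similar description that keeps the sequence valid.
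One may expect it to dominate \emph{Coded Deletion}.
Instead, it can be forced to run through the features like a binary counter (cf.~Appendix~\ref{sec:proofs:counter}):
\begin{proposition}[Failure of exact sequential search]
	Let $r \geq 5$ and $a \geq 2^{r-1}$ be integers.
	There is an instance with $\rho = 1/r$ that has a valid sequence of $a$~alternatives with all similarities at least $1 - \eps$, while every run of exact sequential search has similarity at most $1/2 + \eps$ from position~$2^{r-1}$ on.
	\label{prop:counter}
\end{proposition}
For $\rho = 1/5$, the collapse occurs at the 16th alternative, although $\theta_\infty(1/5) > 0.78$.

Finally, the definition in~\cite{bach2024} allows the earlier alternatives to be part of the input.
Then, no nontrivial ratio is possible, and the parameterized lower bound does not need PIH (cf.~Appendix~\ref{sec:proofs:history}):
\begin{proposition}[Hardness of extending a given sequence]
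	Fix a rational $\rho \in (0, 1)$.
	Given a valid sequence of perfect alternatives, of unbounded length, it is $\NP$-hard and $\mathrm{W}[1]$-hard in~$k$ to distinguish whether a perfect next alternative exists or every valid next alternative has similarity at most $1/2 + \eps$.
	\label{prop:history}
\end{proposition}

\section{Related Work}
\label{sec:related-work}

In this section, we place our results among work on alternatives and name the origins of our tools.

\paragraph{Alternative solutions}

The problem and its constraints are due to Bach~\cite{bach2024}, whose hardness proof builds on Boley and Grosskreutz~\cite{boley2009}.
Redescription mining~\cite{galbrun2017} also seeks different descriptions of the same objects, typically over disjoint feature sets.
Alternative feature selection~\cite{bach2023} compares sequential and simultaneous search, with a feature-set quality as the objective.
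Do et al.~\cite{do2023} trade quality against the sum of pairwise distances in submodular maximization.
In set-cover reoptimization~\cite{jansen2025}, a solution is given as in our setting, but the instance changes and the solution may be kept.

\paragraph{Monomials and coverage}

Feldman~\cite{feldman2006} proved that it is $\NP$-hard to find a monomial with agreement $1/2 + \eps$ when one with agreement $1 - \eps$ exists.
Feldman et al.~\cite{feldman2012} extended this result to halfspaces as hypotheses, using distributions with matching moments and added noise.
Feige~\cite{feige1998} established the threshold $1 - 1/e$ for maximum coverage, and parameterized versions appear in~\cite{cohenaddad2019, manurangsi2019}.
Lemma~\ref{lem:tables} below is a variant of the constructions of Feige and Feldman, and the noise in Lemma~\ref{lem:datasets} follows~\cite{feldman2012}.
We claim no novelty for these tools or for the endpoint $\rho = 1$.
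We prove the lemmas because we need explicit control over the number of features.
What is new is the dependence on~$\rho$ and~$a$, the matching algorithms, and the reduction of sequences to deletion schemes.

\paragraph{Coding theory}

The quantity $|S \setminus S'|$ is the asymmetric distance behind codes for the Z-channel.
There, $1/4$ is the known point beyond which codes have bounded size; see Polyanskii and Zhang~\cite{polyanskii2021} and the references there.
Lemma~\ref{lem:johnson} adapts Johnson's second-moment argument~\cite{johnson1962} to the minimum in Equation~\ref{eq:scheme}.
\emph{Coded Deletion} combines the standard affine construction with a grouping that handles arbitrary feature weights.

\section{Conclusions and Future Work}
\label{sec:conclusion}

\subsection{Conclusions}

We determined how well alternative subgroup descriptions can be approximated.
Without a promise on the data, the worst-case ratio is governed by the ways of shortening the original description, and searching the other features cannot improve it.
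Long sequences retain a nontrivial ratio exactly if at most a quarter of the features must be deselected.
The guarantees rely on Hamming similarity rewarding empty subgroups when members are rare, and they disappear for Jaccard similarity.

\subsection{Future Work}

\paragraph{Other regimes}

Under the cardinality constraint, our lower bounds need unbounded~$k$.
They do not determine the best runtime exponent for a small value like $k = 3$.
We also leave open the exact threshold for the minimum similarity at intermediate~$a$, and the threshold when a whole sequence of perfect alternatives is promised.

\paragraph{Assumptions}

The parameterized parts of Propositions~\ref{prop:one}--\ref{prop:transition} assume PIH.
One could try to base them on $\mathrm{FPT} \neq \mathrm{W}[1]$, under which strong bounds for cliques are now known~\cite{chen2026, lin2021}.
Further, the good alternatives in our hard datasets are pairwise disjoint and may have fewer than $\tau$~features, as Equation~\ref{eq:valid} permits.
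Other dissimilarity measures may lead to other thresholds.

\appendix

\section{Appendix}
\label{sec:appendix}

Appendix~\ref{sec:appendix:baselines} analyzes the baselines.
Appendix~\ref{sec:appendix:datasets} constructs the hard datasets, and Appendix~\ref{sec:appendix:thresholds} derives the lower bounds.

\subsection{Proofs for the Baselines}
\label{sec:appendix:baselines}

\subsubsection{Proof of Proposition~\ref{prop:coded}}
\label{sec:proofs:coded}

\begin{proof}
Write $J = J(\rho) \in (0, 1/2]$, so $1 \leq r \leq (q + 1) / 2$.
For distinct $l, l' \in [q]$, the map $(y, z) \mapsto (yl + z, yl' + z)$ is a bijection from the pairs with $y \neq 0$ to the pairs of distinct residues modulo~$q$.
Hence, $|D_{l'} \setminus D_l| = g \cdot r (q - r)$.

If $r < q/2$, then $r (q - r) \geq q^2 J (1 - J) = \rho q^2$.
Otherwise, $r (q - r) = (q^2 - 1) / 4$.
In both cases, $r (q - r) \geq \rho (q^2 - 1)$.
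Since $gQ \geq k - 2Q$ and $k \geq 2 q^3$,
\[
	g (q^2 - 1) \geq (k - 2Q) \cdot \frac{q + 1}{q} = k + \frac{k - 2q (q^2 - 1)}{q} \geq k.
\]
We conclude that
\begin{equation}
	|D_{l'}| \geq |D_{l'} \setminus D_l| \geq \rho k = \tau \qquad \text{for all distinct } l, l' \in [q],
	\label{eq:code}
\end{equation}
so the sequence is valid.

For $i \geq 1$, the set~$D_l$ contains $r (q - 1) = (r/q) Q$ features of~$G_i$.
By the sorting, each has weight at most $w(G_{i-1}) / Q$.
Summing over~$i$ gives $w(D_l) \leq r/q \leq J + 1/q$.
Equation~\ref{eq:loss} yields similarity at least $1 / (1 + J + 1/q) \geq \theta_\infty(\rho) - 1/q$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:scheme}}
\label{sec:proofs:scheme}

\begin{proof}
For the member fraction~$p$ of the input, take an $(a, \rho')$-scheme whose value in Equation~\ref{eq:theta-a} is at least~$\theta_a(\rho')$.
Round the probability of each atom down to a multiple of~$1/k$.
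Move the remaining mass, at most $2^a / k$, to the atom $D_1 \cap \dots \cap D_a$.
The value decreases by at most~$\eps$.

For each pair $l < l'$, Equation~\ref{eq:scheme} says that $\Pr[D_{l'} \setminus D_l] \geq \rho'$ or $\Pr[D_l \cup D_{l'}] = 1$.
After rounding, the former probability is still at least~$\rho$, or the latter is still~1.
We can thus realize the rounded events as subsets of~$[k]$.
Under any bijection from~$[k]$ to~$S_0$, deleting these subsets gives a valid sequence.

Let $I$ be the set of positions with $1 - (1 - p) |D_l| / k \geq 1 - p$.
Replace the other positions by empty subgroups.
This preserves validity, since their feature sets are disjoint from all others.
Under a uniformly random bijection, $w(D_l)$ has expectation $|D_l| / k$.
So a bijection minimizing $\sum_{l \in I} w(D_l)$ gives mean similarity at least $\theta_a(\rho') - \eps$.
Such a bijection maps the most frequently deleted elements to the lightest features and can be found by sorting.
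The algorithm tries all sets~$I$ and all of the at most $(k + 1)^{2^a}$ vectors of atom sizes, and returns the best valid sequence.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:tilted}}
\label{sec:proofs:tilted}

\begin{proof}
The intervals of a perfect alternative contain all members.
Shrinking them to the smallest such intervals still excludes all non-members.
Thus, the indicator vector of its feature set satisfies Equation~\ref{eq:lp}, and linear programming finds a solution~$x$.
By the same argument, each non-member lies in some~$C_j$ with $j \in S_0$.

We have $c \leq 1/e$ and $s \leq 1$, so $c e^s \leq 1$ and $y \in [0, 1]^n$.
Jensen's inequality and Equation~\ref{eq:lp} give
\begin{equation}
	\sum_{j \in S_0} (1 - y_j) \geq k c e^{sd} = k \rho = \tau
	\qquad \text{and} \qquad
	\sum_{j \notin S_0} y_j \leq s d k = \tau.
	\label{eq:budgets}
\end{equation}
Further, $1 - y_j = (c e^s) e^{-s x_j}$ for $j \in S_0$ and $1 - y_j \leq e^{-s x_j}$ otherwise.
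For each non-member~$i$, the factor $c e^s \leq 1$ occurs at least once in the following product, so
\[
	\prod_{j :\, i \in C_j} (1 - y_j) \leq c e^s \cdot \exp \Big( {-s} \sum_{j :\, i \in C_j} x_j \Big) \leq c.
\]
Let $\Phi(y)$ be the average of these products over all non-members.
Round each $y_j$ with $j \in S_0$ down to a non-negative rational within $\eps / k$.
Then, $\Phi(y) \leq c + \eps$, and both bounds in Equation~\ref{eq:budgets} persist.

Suppose two coordinates on the same side of~$S_0$ are fractional.
On the line that increases one and decreases the other by the same amount, $\Phi$ is concave.
We can therefore move until one of them is integral without increasing~$\Phi$.
After at most $n$~steps, each side has at most one fractional coordinate, which we round up.
This does not increase~$\Phi$ and respects Equation~\ref{eq:budgets}, since $\tau$ is an integer.

The resulting feature set has at most $k - \tau$ original and at most $\tau$~other features.
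With the intervals that define the sets~$C_j$, it gives a valid alternative with loss at most $c + \eps$.
Equation~\ref{eq:loss} completes the proof.
\end{proof}

\subsection{Hard Datasets}
\label{sec:appendix:datasets}

An instance of \textsc{Label Cover} consists of a biregular bipartite multigraph $(U, V, E)$, alphabets $\Sigma$ and~$\Gamma$, and a map $\pi_e : \Sigma \to \Gamma$ for each edge.
A labeling assigns $\sigma_u \in \Sigma$ to each $u \in U$ and $\gamma_v \in \Gamma$ to each $v \in V$.
It satisfies the edge $e = (u, v)$ if $\pi_e(\sigma_u) = \gamma_v$.
The \emph{value} of the instance is the largest fraction of edges satisfied by one labeling.
We write $K = |U|$.

For every $\nu > 0$, it is $\NP$-hard to distinguish value~1 from value at most~$\nu$~\cite{arora1998, raz1998}.
Under PIH, this task has no fixed-parameter algorithm in~$K$.
The latter follows by the same standard steps, i.e., degree reduction, the constraint--variable game, and parallel repetition~\cite{raz1998}, each of which keeps the number of vertices bounded in the parameter (cf.~\cite{cohenaddad2019, manurangsi2019}).
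All our reductions from \textsc{Label Cover} take polynomial time and have $k = O(K)$.
Thus, they establish both parts of Definition~\ref{def:hard}.

For a binary table~$P$, we let $\Pr_P$ refer to a uniformly random row~$x$, and $x_T$ denotes the restriction of~$x$ to a set~$T$ of columns.
\begin{lemma}[Two tables]
	For all $\eta \in (0, 1/2)$ and $L \geq 1$, there are $\nu > 0$ and a polynomial-time map from \textsc{Label Cover} instances to binary tables $P$ and~$N$, with equally many rows and column set $F = U \times \Sigma$, such that:
	\begin{enumerate}[noitemsep, label=(\alph*)]
		\item If the value is~1, some $T \subseteq F$ of size~$K$ has $\Pr_P[x_T = 0] \geq 1 - \eta$ and $\Pr_N[x_T = 0] = 0$.
		\item If the value is at most~$\nu$ and $|T| \leq LK$, the distributions of~$x_T$ under $P$ and~$N$ have total variation distance at most~$\eta$, and $\Pr_N[x_T = 0] \geq e^{-|T| / K} - \eta$.
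	\end{enumerate}
	\label{lem:tables}
\end{lemma}
\begin{proof}
Choose an integer $t \geq 1 / \eta$ with $(1 - 1/t)^{ty} \geq e^{-y} - \eta / 2$ for all $y \in [0, L]$.
Put $B = \lceil 4tL / \eta \rceil$.
Choose $R = 2^b$ and~$\nu$ with $t^2 B^2 (\nu + 1/R) \leq \eta / 4$.
Embed~$\Gamma$ in $\mathbb{F}_2^r$ with $r = \lceil \log_2 |\Gamma| \rceil$.

A \emph{seed} consists of the following uniformly random choices:
a vertex $v \in V$;
independent edges $e_1, \dots, e_t$ at~$v$, with other endpoints $u_1, \dots, u_t$;
a linear map $h : \mathbb{F}_2^r \to \mathbb{F}_2^b$;
and a function $g : \mathbb{F}_2^b \to [t]$.
There are polynomially many seeds, and each contributes one row to each table.
Write $\varphi_i = h \circ \pi_{e_i}$.
The entry in column $(u, \sigma)$ is~1
\begin{itemize}[noitemsep]
	\item in~$N$ if and only if some $i$ has $u_i = u$ and $g(\varphi_i(\sigma)) = i$,
	\item in~$P$ if and only if some $i$ has $u_i = u$ and $g(\varphi_i(\sigma)) = 1$.
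\end{itemize}

(a) Take $T = \{(u, \sigma_u) : u \in U\}$ for a labeling that satisfies all edges.
All numbers $g(\varphi_i(\sigma_{u_i}))$ equal $i^* = g(h(\gamma_v))$, which is uniform in~$[t]$.
In~$N$, the column of~$T$ that belongs to $u_{i^*}$ contains a~1.
In~$P$, we have $x_T = 0$ unless $i^* = 1$.

(b) Define the lists $T_u = \{\sigma : (u, \sigma) \in T\}$ and the sets $A_i = \varphi_i(T_{u_i})$.
We claim that $A_1, \dots, A_t$ are pairwise disjoint with probability at least $1 - \eta / 2$.
Each $u_i$ is uniform in~$U$, so $\mathbb{E} |T_{u_i}| = |T| / K \leq L$.
By Markov's inequality, some list~$T_{u_i}$ is longer than~$B$ with probability at most $\eta / 4$.

Fix $i \neq j$.
Let $\kappa$ be the probability that $T_{u_i}$ and~$T_{u_j}$ have size at most~$B$ and that $\pi_{e_i}(T_{u_i})$ meets $\pi_{e_j}(T_{u_j})$.
Label each $u$ by a random element of its list.
Independently, label each $v$ by choosing a random edge $e = (u, v)$ and applying $\pi_e$ to a fresh random element of~$T_u$.
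Use arbitrary labels where lists are empty.
This labeling satisfies at least a fraction $\kappa / B^2$ of the edges in expectation, so $\kappa \leq B^2 \nu$.
Moreover, $h$ maps two disjoint sets of size at most~$B$ to intersecting sets with probability at most $B^2 / R$.
A union bound over $i \neq j$ proves the claim.

Now fix $v$, the edges, and~$h$ such that the $A_i$ are disjoint.
Modify~$g$ by exchanging the values $1$ and~$i$ on~$A_i$, for each~$i$.
This is a bijection on the functions~$g$, and it turns the row of~$N$ into the row of~$P$ on the columns~$T$.
The bound on the total variation distance follows.
Under the same conditioning, $x_T = 0$ holds in~$N$ with probability $(1 - 1/t)^{\sum_i |A_i|} \geq (1 - 1/t)^{\sum_i |T_{u_i}|}$.
By the claim and Jensen's inequality,
\[
	\Pr\nolimits_N[x_T = 0] \geq (1 - 1/t)^{t |T| / K} - \eta / 2 \geq e^{-|T| / K} - \eta. \qedhere
\]
\end{proof}

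\paragraph{From tables to datasets}

Let $P$ and~$N$ be tables with the same columns and equally many rows, let $k \geq 1$, and let $p \in (0, 1)$ be a rational constant.
The dataset $X(P, N, k, p)$ prepends $k$~original features to the columns.
Its members are the rows of~$P$, prefixed by zeros.
Its non-members combine each of the $k$~unit vectors with each row of~$N$.
We replicate members and non-members uniformly so that the member fraction is~$p$.
The original description requires all original features to be~0.
One may take membership as the prediction target, which makes the original subgroup perfect.

Consider a description with feature set~$S$ that covers at least one member.
It fixes each selected feature to one value, which is~0 on~$S_0$.
Let $y$ be the pattern fixed on $S' = S \setminus S_0$, and let $\omega = |S_0 \setminus S| / k$.
Then,
\begin{equation}
	\alpha = \Pr\nolimits_P[x_{S'} = y]
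	\qquad \text{and} \qquad
	\beta = \omega \cdot \Pr\nolimits_N[x_{S'} = y].
	\label{eq:product}
\end{equation}

\begin{lemma}[Datasets without cheap padding]
	Fix~$a$, rationals $\eta \in (0, 1/2)$ and $p \in (0, 1)$, and $L = \lceil 2 / \eta^2 \rceil$.
	There is $\nu > 0$ such that, from a \textsc{Label Cover} instance and $k$ in unary, one can build in polynomial time a binary dataset with $k$~original features, $n \geq k + a$, and member fraction~$p$, as follows:
	\begin{enumerate}[noitemsep, label=(\alph*)]
		\item If the value is~1, there are $a$~descriptions with $\alpha \geq 1 - 2 \eta$ and $\beta \leq \eta$. Each selects at most $K$~features, and their feature sets are disjoint from each other and from~$S_0$.
		\item If the value is at most~$\nu$, every description with $\alpha > \eta$ has $|S \setminus S_0| \leq LK$ and $\beta \geq \omega (\alpha - \eta)$.
	\end{enumerate}
	\label{lem:datasets}
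\end{lemma}
\begin{proof}
Take $\nu$, $P$, and~$N$ from Lemma~\ref{lem:tables}.
Let $\mu$ be a power of two with $\eta / (2K) < \mu \leq \eta / K$.
We use pairwise independent bits~$z_j$ with mean~$\mu$, indexed by $j \in F \times [a]$.
To obtain them, identify the indices with distinct elements of the smallest field of characteristic~2 with size $M \geq \max(a |F|, 1 / \mu)$.
Fix a subset~$W$ of size~$\mu M$, and set $z_j = 1$ if $\xi j + \zeta \in W$, for uniform field elements $\xi$ and~$\zeta$.
Replace each row~$x$ of either table by the $M^2$ rows with entries $x_f \oplus z_{(f, l)}$, for $(f, l) \in F \times [a]$.
Call the new tables $P'$ and~$N'$, and output $X(P', N', k, p)$.

(a) Description~$l$ requires zeros on $T \times \{l\}$, with $T$ from Lemma~\ref{lem:tables}(a).
The noise changes these columns with probability at most $K \mu \leq \eta$, which gives both bounds.

(b) Suppose $|S'| > LK$.
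For a fixed row of~$P$, matching the pattern~$y$ forces one specific value of~$z_{S'}$.
If this value contains a~1, its probability is at most $\mu \leq \eta$.
Otherwise, Chebyshev's inequality bounds its probability by $1 / (\mu |S'|) \leq 2 / (\eta L) \leq \eta$.
This contradicts $\alpha > \eta$.
Hence, the columns~$S'$ depend only on independent noise and at most $LK$ columns of the old tables.
Lemma~\ref{lem:tables}(b) gives $\Pr_{N'}[x_{S'} = y] \geq \alpha - \eta$, and Equation~\ref{eq:product} finishes the proof.
\end{proof}

In case~(a), the descriptions have similarity at least $1 - 2 \eta$ and satisfy Equation~\ref{eq:valid}.
They form a valid sequence if $k \geq K$.
In case~(b), a description with $\alpha > \eta$ has $\mathrm{sim} \leq 1 - p + \alpha (p - (1 - p) \omega) + \eta$ by Equation~\ref{eq:similarity}.
This bound is linear in $\alpha \in [0, 1]$, so every description satisfies
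\begin{equation}
	\mathrm{sim} \leq \eta +
	\begin{cases}
		1 - p & \text{if } \alpha \leq \eta, \\
		\max \big( 1 - p,~ 1 - (1 - p) \omega \big) & \text{if } \alpha > \eta.
	\end{cases}
	\label{eq:soundness}
\end{equation}

\subsection{Proofs of the Lower Bounds}
\label{sec:appendix:thresholds}

In each proof, $\eta$ is a rational that is sufficiently small in terms of $\eps$ and~$\rho$.

\subsubsection{Proof of Proposition~\ref{prop:one}}
\label{sec:proofs:one}

\begin{proof}
(a) Apply Lemma~\ref{lem:datasets} with $a = 1$, $p = \rho / (1 + \rho)$, and the least $k \geq K$ for which $\rho k$ is an integer.
For value~1, there is a valid alternative with similarity at least $1 - 2 \eta$.
Every valid alternative has $\omega \geq \rho$.
So for value at most~$\nu$, Equation~\ref{eq:soundness} bounds its similarity by $1 / (1 + \rho) + \eta$.
Proposition~\ref{prop:deletion} gives the matching algorithm.

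(b) The condition $k \geq K$ served only to meet the cardinality constraint, and Lemma~\ref{lem:datasets}(b) holds for descriptions of any size.
Thus, the same argument works for any fixed $k$ and~$\tau$.

(c) Choose $\eta$ as the square of a rational and use $p = \sqrt{\eta}$ instead.
For value~1, the Jaccard similarity is at least $(1 - 2 \eta) / (1 + \sqrt{\eta})$.
For value at most~$\nu$, every valid alternative has $\alpha \leq \eta + \beta / \rho$.
By Equation~\ref{eq:similarity}, its Jaccard similarity is at most $\eta + p / (\rho (1 - p))$.
These two bounds tend to 1 and~0 as $\eta \to 0$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:perfect}}
\label{sec:proofs:perfect}

\begin{proof}
Taking a constant number of disjoint copies preserves the value of a \textsc{Label Cover} instance, so we may assume that $\rho K$ is an integer.
Put $k = K$ and $c = \rho e^{-\rho}$, and choose a rational $p \in (0, 1)$ within~$\eta$ of $c / (1 + c)$.
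Take $N$ from Lemma~\ref{lem:tables} with $L = 1$, let $P_0$ be the all-zero table of the same size, and output $X(P_0, N, k, p)$.

For value~1, requiring zeros on~$T$ gives a perfect valid alternative.
For value at most~$\nu$, consider any valid alternative.
If it covers no member, its similarity is at most $1 - p$.
Otherwise, it requires zeros on all selected features.
It keeps $(1 - \omega) k$ original features, where $\omega \geq \rho$, and thus selects at most $\omega k$ others.
By Equation~\ref{eq:product} and Lemma~\ref{lem:tables}(b),
\[
	\beta \geq \omega (e^{-\omega} - \eta) \geq c - \eta,
\]
since $\omega e^{-\omega}$ increases on $[0, 1]$.
In both cases, the similarity is at most $1 / (1 + c) + 2 \eta$.
Proposition~\ref{prop:tilted} gives the matching algorithm.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:fixed}}
\label{sec:proofs:fixed}

\begin{proof}
The maximum in Equation~\ref{eq:theta-a} is 1-Lipschitz in~$p$.
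Hence, there is a rational $p \in (0, 1)$ at which every $(a, \rho'')$-scheme has value at most $\theta_a(\rho'') + \eta$.
Apply Lemma~\ref{lem:datasets} with this~$p$ and $k = CK$, where the integer constant $C \geq L / (\rho - \rho'')$ makes $\rho C$ an integer.
For value~1, we obtain a valid sequence with all similarities at least $1 - 2 \eta$.

For value at most~$\nu$, consider any valid sequence.
Put $D_l = S_0 \setminus S_l$ if description~$l$ has $\alpha > \eta$, which includes $l = 0$, and $D_l = S_0$ otherwise.
We claim that these sets form an $(a, \rho'')$-scheme under the uniform distribution on~$S_0$.

Let $l < l'$.
If $D_l \cup D_{l'} = S_0$, Equation~\ref{eq:scheme} holds.
Otherwise, both descriptions have $\alpha > \eta$, and $S_l$ meets~$S_{l'}$.
Equation~\ref{eq:valid} then forces $|S_l \setminus S_{l'}| \geq \tau$.
At most $LK$ of these features lie outside~$S_0$, by Lemma~\ref{lem:datasets}(b).
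Therefore, $|D_{l'} \setminus D_l| \geq \tau - LK \geq \rho'' k$, which proves the claim.

By Equation~\ref{eq:soundness}, the mean similarity exceeds the value of this scheme by at most~$\eta$.
It is thus at most $\theta_a(\rho'') + 2 \eta$.
If $\theta_a$ is continuous at~$\rho$, this bound and Proposition~\ref{prop:scheme} meet as $\rho''$ and~$\rho'$ tend to~$\rho$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:transition}}
\label{sec:proofs:transition}

\begin{lemma}[Few small deletions]
	For all real $\rho \in (0, 1]$ and $\eta \in (0, 1)$, there is~$b$ such that every $(a, \rho)$-scheme, for any~$a$, has fewer than $b$~events with probability below $J(\rho) - \eta$.
	Consequently, $\limsup_{a \to \infty} \theta_a(\rho) \leq \theta_\infty(\rho)$.
	\label{lem:johnson}
\end{lemma}
\begin{proof}
Write $J = J(\rho)$.
Choose an integer~$r$ such that $\delta = 1/r$ satisfies $3 \delta < \eta^2$ and, if $\rho > 1/4$, also $2 \delta < \rho - 1/4$.
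Suppose there are $b = r^2$ such events.
Then, $r$ of them have probabilities in one interval $[x, x + \delta)$ with $0 \leq x < J - \eta$.
Let $Y$ count how many of these $r$~events occur.
We have $\mathbb{E}[Y (Y - 1)] \geq (rx)^2 - r$, so some pair $l < l'$ among them has $\Pr[D_l \cap D_{l'}] \geq x^2 - \delta$.
For this pair,
\[
	\Pr[D_{l'} \setminus D_l] \leq x (1 - x) + 2 \delta.
\]
The right-hand side is below $1 - x - \delta \leq 1 - \Pr[D_l]$, because $(1 - x)^2 > \eta^2 > 3 \delta$.
It is also below~$\rho$.
For $\rho > 1/4$, this follows from the choice of~$\delta$.
For $\rho \leq 1/4$, it follows from
\[
	\rho - x (1 - x) = (J - x)(1 - J - x) \geq (J - x)^2 > \eta^2.
\]
Together, the two bounds contradict Equation~\ref{eq:scheme}.

Now insert $p = J / (1 + J)$ into Equation~\ref{eq:theta-a}.
An event with probability at least $J - \eta$ contributes at most $1 / (1 + J) + \eta$, and any other contributes at most~1.
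Thus, $\theta_a(\rho) \leq \theta_\infty(\rho) + \eta + b / a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transition}]
(a) For $\rho > 1/4$, the trivial similarity~$1/2$ suffices.
Otherwise, fix an odd prime $q \geq \max(a, 1 / \eps)$.
Use Proposition~\ref{prop:coded} if $k \geq 2 q^3$ and exhaustive search if not.

(b) The function~$\theta_\infty$ is left-continuous, including at~$1/4$.
Choose $\rho'' \in (0, \rho)$ with $\theta_\infty(\rho'') \leq \theta_\infty(\rho) + \eps / 3$.
By Lemma~\ref{lem:johnson}, there is~$a_0$ with $\theta_a(\rho'') \leq \theta_\infty(\rho'') + \eps / 3$ for all $a \geq a_0$.
Apply Proposition~\ref{prop:fixed} with $\eps / 3$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:counter}}
\label{sec:proofs:counter}

\begin{proof}
We may assume $\eps < 1$.
Choose an odd prime $q \geq a$, put $\tau = q^3$ and $k = r \tau$, and choose an integer $B > k / \eps$.
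Split the original features into blocks $0, \dots, r - 1$ of size~$\tau$.
For each feature in block~$b$, the dataset has $B^b$ non-members equal to the unit vector of that feature.
Half of all objects are members, and these are all-zero.
We append $a$~constant features.
A description either covers no member and has similarity at most~$1/2$, or it acts as the deletion of a set~$D$ and has similarity $1 - w(D) / 2$.

Each feature outweighs all lower blocks together, and the blocks below the top one have total weight less than~$\eps$.
Apply \emph{Coded Deletion} to their $k - \tau \geq 2 q^3$ features, for which the relative dissimilarity is $1 / (r - 1) \leq 1/4$.
By Equation~\ref{eq:code}, we obtain $a$~valid alternatives, each with similarity at least $1 - \eps$.

Let $H_l$ be the union of the blocks indexed by the 1-bits of~$l$.
We show by induction that exact sequential search deletes~$H_l$ at each position $l \leq 2^{r-1}$.
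All earlier descriptions keep the top block, so deleting~$D$ is valid if and only if $|D \setminus H_i| \geq \tau$ for all $0 \leq i < l$.
The set~$H_l$ satisfies this condition and gives similarity above~$1/2$.

Let $D \neq H_l$ be valid, and let $b$ be the highest block in which $D$ and~$H_l$ differ.
Suppose bit~$b$ of~$l$ is~1.
Obtain $i < l$ by clearing this bit and setting all lower bits.
Then, $D \setminus H_i$ is a proper subset of block~$b$, contradicting validity.
So bit~$b$ is~0, the set~$D$ has an additional feature in block~$b$, and $w(D) > w(H_l)$.
This completes the induction.

Position~$2^{r-1}$ deletes the top block and has similarity at most $1/2 + \eps$.
Later positions face additional constraints and cannot do better.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:history}}
\label{sec:proofs:history}

\begin{proof}
Given a graph~$G$ and an integer~$k$, distinguishing a clique of size~$k$ from clique number at most~$\eps k$ is $\NP$-hard~\cite{arora1998} and $\mathrm{W}[1]$-hard in~$k$~\cite{lin2021}.
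Completely joining a constant number of copies of~$G$ multiplies the clique number by that constant.
We may thus assume that $\tau = \rho k$ is an integer with $2 \leq \tau < k$.

The dataset has $k$~all-zero members and non-members $1, \dots, k$.
Original feature~$j$ is~1 exactly on non-member~$j$.
So is a feature $(j, v)$ for each vertex~$v$.
Two distinct features $(j, v)$ and $(j', v')$ \emph{conflict} if $v$ and~$v'$ are equal or non-adjacent.
We also create \emph{auxiliary} features as needed below, which are~1 on all non-members, and constant features to ensure $n \geq k + a$.
The given alternatives require zeros on the following sets, in this order:
\begin{enumerate}[noitemsep, label=(\arabic*)]
	\item each conflicting pair, together with $\tau - 1$ fresh auxiliary features;
	\item each original feature, together with one fresh auxiliary feature;
	\item each auxiliary feature from~(1) on its own.
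\end{enumerate}
All these alternatives are perfect.
The set~$S_0$ and the sets in~(1) have between $\tau + 1$ and $k$~features and share at most one with any later set.
The sets in~(2) and~(3) are pairwise disjoint.
Hence, the sequence is valid.

The sets in~(2) and~(3) have size at most~$\tau$, so the next alternative must avoid all original and auxiliary features.
By~(1), it must not contain a conflicting pair.
Together with the cardinality constraint, these conditions are also sufficient.
A clique $v_1, \dots, v_k$ therefore gives the perfect next alternative that requires zeros on all $(j, v_j)$.
Conversely, the features selected by a valid next alternative that covers the members correspond to distinct vertices of a clique, and each excludes one non-member.
If the clique number is at most~$\eps k$, the similarity is at most $1/2 + \eps / 2$.
An alternative that covers no member has similarity at most~$1/2$.
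\end{proof}

\end{document}
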